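# A Short Proof of the Market-Entry Thresholds for Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagadeesan, Jordan, and Steinhardt showed that when an incumbent's regression model must meet a stricter safety requirement than an entrant's, the entrant can match the incumbent's performance with far less data. We give a short, self-contained proof of their characterization of the market-entry threshold. It uses one completion of a square, one power sum, and an inversion that computes the required dataset size directly. The result is a single formula that contains their three market-entry theorems. The formula also covers a finite-data incumbent facing a constrained entrant, and it supplies logarithmic factors that the original statements omit at two critical exponents. For completeness, we also rederive the deterministic equivalent on which the model is based, using a single resolvent.

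## 1 Introduction

A company that trains a large machine learning model is judged on safety as well as performance, and established companies tend to be judged more strictly. Since the two objectives can conflict, this asymmetry may offset an incumbent's advantage in data. Jagadeesan, Jordan, and Steinhardt (2024), henceforth JJS, made this idea precise in a high-dimensional regression model. Their main results determine, up to constants, the number $N_E^*$ of data points that a new company needs in order to perform as well as the incumbent.

Their proof passes through several intermediate results. It averages a five-term formula for the loss term by term and estimates eight spectral sums. It then derives separate scaling laws for the loss and the excess loss, optimizes the regularizer in three regimes for each law, and inverts the resulting piecewise formulas. An incumbent with infinite data needs a further argument. In this work, we show that most of these steps can be avoided.

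**Model and results.** We keep the model of JJS unchanged (Section 2). Our Theorems 1, 4, and 5 are their theorems with the same numbers, with constants that depend only on the power-law exponents $\gamma,\delta$. All three follow from one formula (Theorem 3), which holds for all admissible safety constraints, dataset sizes, and exponents.

The original statements need one correction. All three are false when $\delta=\gamma+2$, and Theorem 5 is also false when $\delta=1$, in each case by a logarithmic factor (Section 4.4). We prove them for all other exponents, and Theorem 3 gives the correct order in the exceptional cases.

**Technical tool: Sample complexity.** We fix a target error $\varepsilon$ and ask how much data achieves it. Centering the loss at the average of the two objectives splits the excess loss into nonnegative terms. Up to constants, a regularizer selects a number $k\le N$ of directions to fit, at the cost of a decreasing bias $B(k)$ and a variance $\sigma k/N$. The target is therefore met when

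$$B(k)\le\varepsilon,\qquad N\ge k,\qquad N\ge \sigma k/\varepsilon .$$

The best choice is always the smallest $k$ that satisfies the first condition. This observation replaces the six regime-by-regime optimizations. The same decomposition handles the infinite-data incumbent and the choice of labelling fraction.

### 1.1 Related work

We draw on two lines of work: *scaling laws for ridge regression* and *deterministic equivalents*.

**Scaling laws for ridge regression.** The model and the three market-entry theorems are due to JJS, and we know of no other proof of them. The spectral estimates in Appendix A are standard, and versions appear in JJS and in Cui et al. (2021). The latter also describe the crossover from noiseless to noisy rates that underlies the first two regimes. Wu et al. (2026) study data mixtures with a shared regression function and differing covariances, and express minimax rates through a truncation level similar to our $k$. They do not treat market entry.

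**Deterministic equivalents.** Centering at the best linear predictor and viewing the residual as noise is a familiar device (Hsu et al., 2012; Patil and Du, 2023). JJS note the analogy with noise in a footnote, and their term-by-term calculation reaches an expression equivalent to our (10). Dohmatob et al. (2024) analyze a related label mixture using operator-valued free probability. Appendix B combines two known techniques: the perturbed extended resolvent of Lu et al. (2024) and Dandi et al. (2024), and the leave-one-out method (Bai and Silverstein, 2010; Louart and Couillet, 2018).

## 2 Model

We recall the marketplace of JJS (Section 2.1) and their statistical assumptions (Section 2.2).

### 2.1 Linear regression-based marketplace

**Linear regression model.** Inputs have covariance $\Sigma$. Write $\langle v,w\rangle_\Sigma=v^T\Sigma w$. Vectors $\beta_1$ and $\beta_2$ specify the performance and safety objectives, with losses $L_j(\beta)=\|\beta-\beta_j\|_\Sigma^2$. A company with $N$ inputs labels a fraction $a$ of them by $\beta_2$ and the rest by $\beta_1$. (In the notation of JJS, $a=1-\alpha$.) Its predictor $\hat\beta$ minimizes the mean squared training error plus $\lambda\|\beta\|_2^2$. Set

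$$\Delta=\beta_1-\beta_2,\qquad \bar\beta=\beta_1-a\Delta,\qquad \Sigma_\kappa=\Sigma+\kappa I .$$

The effective regularizer $\kappa>0$ is the unique solution of

$$\frac\lambda\kappa+\frac1N\operatorname{Tr}(\Sigma\Sigma_\kappa^{-1})=1. \tag{1}$$

Let $q=\frac1N\operatorname{Tr}(\Sigma^2\Sigma_\kappa^{-2})$ and $Q=1-q\ge\lambda/\kappa$. We allow $N=\infty$, reading $1/N$ as $0$.

In the marketplace, the safety violation is defined to be $L_2(\bar\beta)$. The performance loss is defined to be the *deterministic equivalent* $L_1^{\mathrm{det}}=(T_1+\dots+T_5)/Q$, where

$$
\begin{gathered}
T_1=\kappa^2\beta_1^T\Sigma\Sigma_\kappa^{-2}\beta_1,\qquad
T_2=a^2\Delta^T\Sigma^3\Sigma_\kappa^{-2}\Delta,\qquad
T_3=2a\kappa\,\beta_1^T\Sigma^2\Sigma_\kappa^{-2}\Delta,\\
T_4=-2aq\kappa\,\beta_1^T\Sigma\Sigma_\kappa^{-1}\Delta,\qquad
T_5=aq\left(\Delta^T\Sigma\Delta-2a\,\Delta^T\Sigma^2\Sigma_\kappa^{-1}\Delta\right).
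\end{gathered}
$$

Both here and in JJS, the market-entry theorems are statements about this formula. Appendix B, which those theorems do not use, shows that it approximates $L_1(\hat\beta)$.

**Marketplace.** The pair $(\beta_1,\beta_2)$ is random. Write $\mathcal L(a,\lambda,N)=\mathbb E[L_1^{\mathrm{det}}]$ and $L^*=\mathbb E\|\Delta\|_\Sigma^2$. The incumbent $I$ and the entrant $E$ have safety thresholds $\tau_E>\tau_I\ge L^*/4$.

Company $C\in\{I,E\}$ chooses $a\in[0,\frac12]$ and $\lambda\in(0,1)$ subject to $\mathbb E L_2(\bar\beta)=(1-a)^2L^*\le\tau_C$. This constraint says that $a\ge a_C:=1-\sqrt{\min(\tau_C/L^*,1)}$. The company's best loss with $N$ data points is thus

$$\ell_C(N)=\inf_{a\in[a_C,1/2],\ \lambda\in(0,1)}\mathcal L(a,\lambda,N).$$

**Definition 1.** If the incumbent has $N_I$ data points, the *market-entry threshold* $N_E^*$ is the least positive integer $N$ with $\ell_E(N)\le\ell_I(N_I)$, or $\infty$ if there is none.

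The results are expressed through

$$G_C=a_C^2L^*=\left(\sqrt{L^*}-\sqrt{\min(\tau_C,L^*)}\right)^2,\qquad D=G_I-G_E\ge0 .$$

### 2.2 Assumptions on the linear regression problem

Fix $\gamma,\delta>0$ and $\rho\in[0,1)$, and put $p=1+\gamma$ and $r=1-\rho$. The dimension is infinite, and $\Sigma$ has eigenvalues $s_i=i^{-p}$ with eigenvectors $v_i$. The objectives satisfy

$$\mathbb E\langle\beta_1,v_i\rangle^2=\mathbb E\langle\beta_2,v_i\rangle^2=i^{-\delta},\qquad \mathbb E\langle\beta_1,v_i\rangle\langle\beta_2,v_i\rangle=\rho\, i^{-\delta}.$$

Hence $L^*=2rW$, where $W=\sum_i i^{-p-\delta}\in[1,\infty)$. The scaling exponents are

$$\nu=\min(2p,\gamma+\delta),\qquad \nu'=\min(p,\gamma+\delta).$$

Outside Appendix B, the symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\gamma$ and $\delta$. Negative powers of $0$ equal $\infty$.

## 3 Warm Up: Infinite-Data Incumbent and Unconstrained Entrant

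The simplest case already shows that a finite dataset can be enough to compete with an infinite one.

**Theorem 1.** *Suppose that $N_I=\tau_E=\infty$ and $\delta\ne\gamma+2$. Then $N_E^*\asymp G_I^{-1/\nu}$.*

To see why, note that the safety constraint leaves the incumbent with loss $G_I$ even with unlimited data. The entrant can use performance labels only, so it pays no variance and can fit about $N$ directions. Its loss is then of order $N^{-\nu}$, which reaches $G_I$ when $N\asymp G_I^{-1/\nu}$. Formally, Theorem 1 is the case $N_I=\infty$ of Theorem 4, proved below.

## 4 Generalized Analysis of the Market-Entry Threshold

We first state a scaling law and turn it into a general formula for $N_E^*$ (Section 4.1). We then specialize this formula to a finite-data incumbent (Section 4.2), a constrained entrant (Section 4.3), and the critical exponents (Section 4.4).

### 4.1 Technical tool: Sample complexity in multi-objective environments

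For real $k\ge1$, define

$$B_2(k)=k^{-\nu}(1+\log k)^{\mathbf 1[\delta=\gamma+2]},\qquad B_1(k)=k^{-\nu'}(1+\log k)^{\mathbf 1[\delta=1]}.$$

To a fraction $a\in[0,\frac12]$ we attach the quantities

$$G=a^2L^*,\qquad \sigma=ar,\qquad \eta=(1-2a)\sigma,\qquad B=\max(B_2,\eta B_1),$$

$$\mathcal E(N)=\inf_{1\le k\le N}\max\{B(k),\ \sigma k/N\}.$$

A subscript $C$ means that $a=a_C$. The following scaling law is proved in Section 5.

**Theorem 2.** *For $C\in\{I,E\}$ and $1\le N\le\infty$, we have $\ell_C(N)-G_C\asymp\mathcal E_C(N)$.*

**Inverting the scaling law.** The function $B$ is continuous and $k^\gamma B(k)$ is nonincreasing. Indeed, $\nu,\nu'\ge\gamma$, an exponent that carries a logarithm is at least $\gamma+1$, and $(1+\log k)/k$ is nonincreasing. For $\varepsilon>0$, set

$$K(\varepsilon)=\min\{k\ge1:B(k)\le\varepsilon\},\qquad n(\varepsilon)=K(\varepsilon)\max(1,\sigma/\varepsilon),$$

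and let $n(0)=\infty$. For finite $N$, the inequality $\mathcal E(N)\le\varepsilon$ says that some $k\ge K(\varepsilon)$ satisfies both $N\ge k$ and $N\ge\sigma k/\varepsilon$. Therefore

$$\mathcal E(N)\le\varepsilon\iff N\ge n(\varepsilon). \tag{2}$$

For $c\ge1$ we have $B(c^{1/\gamma}k)\le B(k)/c$, and so

$$n(\varepsilon)\le n(\varepsilon/c)\le c^{1+1/\gamma}\,n(\varepsilon). \tag{3}$$

**Theorem 3.** *For all $\gamma,\delta>0$, $\rho\in[0,1)$, $\tau_E>\tau_I\ge L^*/4$, and $1\le N_I\le\infty$,*

$$N_E^*\asymp n_E\big(D+\mathcal E_I(N_I)\big).$$

The entrant's error budget thus has two sources: the gap between the safety constraints and the incumbent's own finite-data error.

*Proof.* Let $\varepsilon=D+\mathcal E_I(N_I)$. Entry with $N$ points means that

$$\ell_E(N)-G_E\le D+(\ell_I(N_I)-G_I).$$

By Theorem 2, the left side is of order $\mathcal E_E(N)>0$ and the right side is of order $\varepsilon$. If $\varepsilon=0$, entry is impossible. Otherwise there is a constant $c\ge1$ such that $\mathcal E_E(N)\le c\varepsilon$ is necessary for entry and $\mathcal E_E(N)\le\varepsilon/c$ is sufficient. By (2), $n_E(c\varepsilon)\le N_E^*\le\lceil n_E(\varepsilon/c)\rceil$. Now apply (3) and $n_E\ge1$. ∎

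**Closed forms.** Suppose that $B$ contains no logarithm. That is, $\delta\ne\gamma+2$, and either $\delta\neq1$ or $\eta=0$. Then $K(\varepsilon)=\max\{1,\varepsilon^{-1/\nu},(\eta/\varepsilon)^{1/\nu'}\}$, so

$$n(\varepsilon)=\max\left\{1,\ \varepsilon^{-1/\nu},\ \frac\sigma\varepsilon\,\varepsilon^{-1/\nu},\ \frac\sigma\varepsilon\Big(\frac\eta\varepsilon\Big)^{1/\nu'}\right\}. \tag{4}$$

We have dropped two products, $\sigma/\varepsilon$ and $(\eta/\varepsilon)^{1/\nu'}$. Since $\eta\le\sigma\le1$, they exceed $1$ only if $\varepsilon<\sigma$, and then they are bounded by the third and fourth terms respectively. By (2), solving each term for $\varepsilon$ gives

$$\mathcal E(N)=\max\left\{N^{-\nu},\ (\sigma/N)^{\frac\nu{\nu+1}},\ \eta^{\frac1{\nu'+1}}(\sigma/N)^{\frac{\nu'}{\nu'+1}}\right\}. \tag{5}$$

For $N=\infty$, both sides of (5) vanish.

### 4.2 Finite data for the incumbent

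Write $g_C=\sqrt{G_C(1-\rho)}$, so that $g_C=\sqrt{2W}\,\sigma_C$ and $G_C\lesssim g_C\lesssim1$.

**Theorem 4.** *Suppose that $\tau_E=\infty$ and $\delta\ne\gamma+2$. Then*

$$
N_E^*\asymp
\begin{cases}
N_I & \text{if } N_I\le g_I^{-1/\nu},\\
(N_I/g_I)^{\frac1{\nu+1}} & \text{if } g_I^{-1/\nu}\le N_I\le G_I^{-\frac12-\frac1\nu}(1-\rho)^{\frac12},\\
G_I^{-1/\nu} & \text{if } N_I\ge G_I^{-\frac12-\frac1\nu}(1-\rho)^{\frac12}.
\end{cases}
$$

The threshold grows linearly in $N_I$ at first, then sublinearly, and finally levels off.

*Proof.* We have $\sigma^2\le G$. Also $B_1^2\lesssim B_2$, because $2\nu'\ge\nu$, with strict inequality when $\delta=1$. Hence

$$\eta B_1\le\sigma^2+B_1^2\lesssim G+B_2. \tag{6}$$

Replacing $\eta$ by $0$ therefore changes $G+\mathcal E(N)$ by at most a constant factor, and (5) gives

$$G+\mathcal E(N)\asymp\max\left\{N^{-\nu},\ (\sigma/N)^{\frac\nu{\nu+1}},\ G\right\}\lesssim1. \tag{7}$$

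Since $a_E=0$, we have $D=G_I$ and $n_E(\varepsilon)=\max(1,\varepsilon^{-1/\nu})$. Theorem 3 now yields

$$N_E^*\asymp\min\left\{N_I,\ (N_I/g_I)^{\frac1{\nu+1}},\ G_I^{-1/\nu}\right\}.$$

Consecutive terms cross at the two stated breakpoints. These are in the stated order, up to constants, because $G_I\lesssim g_I$. ∎

### 4.3 Safety constraint for the new company

**Theorem 5.** *Suppose that $N_I=\infty$, $\tau_E>\tau_I\ge(3/4)^2L^*$, and $\delta\notin\{1,\gamma+2\}$. If $D=0$, then $N_E^*=\infty$. Otherwise,*

$$
N_E^*\asymp
\begin{cases}
D^{-1/\nu} & \text{if } D\ge g_E,\\
g_E\,D^{-\frac{\nu+1}\nu} & \text{if } g_E^{\frac\nu{\nu-\nu'}}\le D\le g_E,\\
(D/g_E)^{-\frac{\nu'+1}{\nu'}} & \text{if } D\le g_E^{\frac\nu{\nu-\nu'}}.
\end{cases}
$$

*When $\nu=\nu'$, the lower breakpoint is read as $0$.*

As the two constraints approach each other, the threshold grows with successively larger powers of $1/D$.

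*Proof.* Theorem 3 gives $N_E^*\asymp n_E(D)$, which settles the case $D=0$. Since $a_E\le\frac14$, we have $\eta_E\asymp\sigma_E\asymp g_E$. For $0<D\lesssim1$, formula (4) therefore reads

$$N_E^*\asymp\max\left\{D^{-1/\nu},\ g_ED^{-\frac{\nu+1}\nu},\ (D/g_E)^{-\frac{\nu'+1}{\nu'}}\right\}.$$

Consecutive terms cross at the stated breakpoints, which are in order up to constants because $g_E\lesssim1$. For the same reason, the third term is at most a constant times the second when $\nu=\nu'$. ∎

### 4.4 The critical exponents

Theorem 3 shows that the exclusions above are necessary.

- *The case $\delta=\gamma+2$.* Take $N_I=\tau_E=\infty$ and let $G_I\downarrow0$. Then $B_E(k)=k^{-\nu}(1+\log k)$, so $N_E^*\asymp G_I^{-1/\nu}\log^{1/\nu}(1/G_I)$. The formulas in Theorems 1, 4, and 5 would all give $G_I^{-1/\nu}$.
- *The case $\delta=1$.* Take $N_I=\infty$, $\rho=0$, and $a_E=\frac18$, and let $a_I\downarrow\frac18$. Then $\nu=\nu'$ and $B_E(k)\asymp k^{-\nu}(1+\log k)$, so $N_E^*\asymp D^{-1-1/\nu}\log^{1/\nu}(1/D)$. The formula in Theorem 5 would give $D^{-1-1/\nu}$.

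Both discrepancies trace to the auxiliary calculations in Appendix C of JJS. At these exponents, a sum that is treated there as bounded is a harmonic sum.

## 5 Deriving the Scaling Law

It remains to prove Theorem 2. We rewrite the deterministic equivalent (Section 5.1) and then average it under the power-law assumptions (Section 5.2).

### 5.1 Deterministic equivalent

Let $H=\kappa\Sigma_\kappa^{-1}$, and let $u=H\bar\beta$ be the part of $\bar\beta$ that is lost to shrinkage.

**Lemma 6.** *We have*

$$L_1^{\mathrm{det}}=a^2\|\Delta\|_\Sigma^2+2a\langle\Delta,u\rangle_\Sigma+\frac{\|u\|_\Sigma^2+q\,a(1-a)\|\Delta\|_\Sigma^2}{Q}. \tag{8}$$

The fraction in (8) is the usual single-objective risk formula (see, e.g., Bach, 2023) for the target $\bar\beta$ with noise variance $a(1-a)\|\Delta\|_\Sigma^2$. The other two terms arise because the loss is measured from $\beta_1$.

*Proof.* Since $\Sigma\Sigma_\kappa^{-1}=I-H$ and $u=H\beta_1-aH\Delta$,

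$$
\begin{aligned}
T_1+T_2+T_3&=\|H\beta_1+a(I-H)\Delta\|_\Sigma^2=\|a\Delta+u\|_\Sigma^2,\\
T_4+T_5&=aq\left((1-2a)\|\Delta\|_\Sigma^2-2\langle\Delta,u\rangle_\Sigma\right).
\end{aligned}
$$

The two lines add up to $(1-q)\big(a^2\|\Delta\|_\Sigma^2+2a\langle\Delta,u\rangle_\Sigma\big)+\|u\|_\Sigma^2+qa(1-a)\|\Delta\|_\Sigma^2$. Divide by $Q=1-q$. ∎

### 5.2 Scaling law for the excess loss

Let $h_i=\kappa/(s_i+\kappa)$ be the eigenvalues of $H$, and put $S_j=\sum_i i^{-p-\delta}h_i^j\le W$ for $j=1,2$. With $k=\min(N,\lambda^{-1/p})\ge1$, a single power sum (Appendix A) gives

$$S_1\asymp B_1(k),\qquad S_2\asymp B_2(k),\qquad q\asymp k/N,\qquad Q\asymp1. \tag{9}$$

**Theorem 7.** *For $a\in[0,\frac12]$, $\lambda\in(0,1)$, and $1\le N\le\infty$,*

$$\mathcal L(a,\lambda,N)-G\ \asymp\ \inf_{a'\in[a,1/2]}\mathcal L(a',\lambda,N)-G\ \asymp\ \max\{B(k),\ \sigma k/N\}.$$

*Proof.* In the eigenbasis of $\Sigma$,

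$$\mathbb E[\Delta_i\bar\beta_i]=(1-2a)r\,i^{-\delta},\qquad \mathbb E[\bar\beta_i^2]=(1-2a(1-a)r)\,i^{-\delta}.$$

Taking expectations in (8) gives

$$\mathcal L(a,\lambda,N)=\underbrace{G+2\eta S_1}_{U(a)}+\underbrace{\frac{(1-2a(1-a)r)S_2+a(1-a)L^*q}{Q}}_{V(a)}. \tag{10}$$

None of $S_1,S_2,q,Q$ depends on $a$. The function

$$U(a)=2r\left[a^2(W-S_1)+a(1-a)S_1\right]$$

is increasing on $[0,\frac12]$. Since $1-2a(1-a)r\in[\frac12,1]$, the estimates (9) give $V(a)\asymp B_2(k)+ark/N$, and this expression is also increasing in $a$. Hence, for every $a'\in[a,\frac12]$,

$$\mathcal L(a',\lambda,N)-G\ \ge\ 2\eta S_1+V(a')\ \gtrsim\ \eta B_1(k)+B_2(k)+\sigma k/N .$$

At $a'=a$, (9) and (10) give the matching upper bound. ∎

*Proof of Theorem 2.* Apply Theorem 7 with $a=a_C$ and take the infimum over $\lambda\in(0,1)$. The corresponding values of $k$ are dense in $[1,N]$, and $B$ is continuous. ∎

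The scaling laws of JJS follow as well. Their Theorem 9 and Corollary 10 on the excess loss are the case $a\le\frac14$ of Theorem 7 and (5), for $\delta\notin\{1,\gamma+2\}$. Their Theorem 7 and Corollary 8 on the loss follow from Theorem 7, (6), and (7), for $\delta\ne\gamma+2$.

## 6 Discussion

We derived the market-entry threshold from one sample-complexity formula. The required dataset size is the number $K(\varepsilon)$ of directions that must be fitted, times the number $\max(1,\sigma/\varepsilon)$ of samples needed per direction. The regimes found by JJS record which terms attain the maxima.

**Stricter safety constraints.** The excess-loss law of JJS assumes $a\le\frac14$, and they leave larger fractions to future work. Theorem 7 covers every $a\le\frac12$. The only new feature is the factor $1-2a$ in $\eta$, which removes the slowest regime in (5) at $a=\frac12$.

**Limitations.** Like JJS, we measure performance by the deterministic equivalent, and we do not bound its relative error under power-law spectra. We also do not treat the alternative safety measure in their Appendix E.

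## References

- F. Bach. High-dimensional analysis of double descent for linear regression with random projections. arXiv:2303.01372, 2023.
- Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Second edition, Springer, 2010.
- D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42, 1973.
- H. Cui, B. Loureiro, F. Krzakala, and L. Zdeborová. Generalization error rates in kernel regression: The crossover from the noiseless to noisy regime. *NeurIPS*, 2021.
- Y. Dandi, L. Pesce, H. Cui, F. Krzakala, Y. M. Lu, and B. Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938, 2024.
- E. Dohmatob, Y. Feng, A. Subramonian, and J. Kempe. Strong model collapse. arXiv:2410.04840, 2024.
- D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *COLT*, 2012. arXiv:1106.2363.
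- M. Jagadeesan, M. I. Jordan, and J. Steinhardt. Safety vs. performance: How multi-objective learning reduces barriers to market entry. arXiv:2409.03734, 2024. All references to JJS are to this version.
- C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295, 2018.
- Y. M. Lu, M. I. Letey, J. A. Zavatone-Veth, A. Maiti, and C. Pehlevan. Asymptotic theory of in-context learning by linear attention. arXiv:2405.11751, 2024.
- P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.
- D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.

## Appendix A. Proofs for Section 5

*Proof of (9).* We first check that $\kappa\asymp k^{-p}$. If $N=\infty$, then $\kappa=\lambda=k^{-p}$. Otherwise, let $c=\int_0^\infty(1+x^p)^{-1}dx$. The trace in (1) is $\sum_i(1+\kappa i^p)^{-1}$, which lies between $c\kappa^{-1/p}-1$ and $c\kappa^{-1/p}$. Both terms of (1) are at most $1$, so $\kappa\gtrsim\max(\lambda,N^{-p})=k^{-p}$. One of them is at least $\frac12$, which gives the reverse bound.

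It follows that

$$h_i\asymp\min(1,i/k)^p,\qquad 1-h_i=s_ih_i/\kappa\asymp k^pi^{-p}h_i .$$

For $b,d>0$, splitting at $i=k$ gives

$$\sum_i i^{-1-b}\min(1,i/k)^d=k^{-d}\sum_{i\le k}i^{d-b-1}+\sum_{i>k}i^{-1-b}\asymp k^{-\min(b,d)}(1+\log k)^{\mathbf 1[b=d]},$$

with constants depending on $b,d$. The choice $(b,d)=(\gamma+\delta,jp)$ yields $S_j\asymp B_j(k)$. The choices $(p-1,p)$, $(p-1,2p)$, and $(2p-1,2p)$ yield

$$\sum_i(1-h_i)\asymp\sum_ih_i(1-h_i)\asymp\sum_i(1-h_i)^2\asymp k .$$

Thus $q\asymp k/N$. Finally, using (1) twice,

$$Q=\frac\lambda\kappa+\frac1N\sum_ih_i(1-h_i)\asymp\frac\lambda\kappa+\frac1N\sum_i(1-h_i)=1. \qquad ∎$$

## Appendix B. Machinery from random matrix theory

The market-entry theorems are now fully proved. This appendix justifies the formula that defines the model, which is the role of Lemma 6 in JJS. They condition on the two groups of samples in turn, which produces a random effective regularizer and several products of resolvents. We instead append the label to the input and differentiate one entry of one resolvent.

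**Proposition 8.** *Fix $\lambda\in(0,1)$. Consider problems of finite dimension $P$ in which $N\to\infty$, $aN\in\{0,\dots,N\}$, and $P/N$, $\|\Sigma\|_{\mathrm{op}}$, $\|\beta_1\|_2$, $\|\beta_2\|_2$ are bounded, with $\beta_1,\beta_2$ deterministic. Let the inputs be $x_j=\Sigma^{1/2}z_j$, where all entries of the $z_j$ are independent with mean $0$, variance $1$, and bounded eighth moments. Then $L_1(\hat\beta)-L_1^{\mathrm{det}}\to0$ almost surely. In particular, their ratio tends to $1$ whenever $L_1^{\mathrm{det}}$ is bounded away from $0$.*

Constants below may depend on $\lambda$ and the assumed bounds. Write $Y\approx Y'$ if $\|Y-Y'\|_{L^4}=O(N^{-1/2})$. We use two standard inequalities.

1. For a deterministic matrix $J$, $\|z_j^TJz_j-\operatorname{Tr}J\|_{L^4}\lesssim\|J\|_F$ (Bai and Silverstein, 2010, Lemma B.26). Taking $J=vv^T$ gives $\|v^Tz_j\|_{L^8}\lesssim\|v\|_2$.
2. For martingale differences $d_j$, $\|\sum_jd_j\|_{L^4}^2\lesssim\sum_j\|d_j\|_{L^4}^2$ (Burkholder, 1973, combined with Minkowski's inequality).

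*Proof.* **Step 1: One resolvent.** Condition on which samples receive which labels $y_j$. Put

$$\xi_j=(x_j,-y_j),\qquad M_j=\mathbb E\,\xi_j\xi_j^T,\qquad M=\tfrac1N\textstyle\sum_jM_j .$$

Each $\xi_j$ is a linear image of $z_j$ under a map of bounded norm. Each $M_j$ differs from $\Sigma\oplus0$ by a matrix of bounded norm and rank at most two.

Let $A_t$ be the matrix of the quadratic form $(\beta,b)\mapsto\lambda\|\beta\|_2^2+b^2+t\|\beta-b\beta_1\|_\Sigma^2$. Fix $t_0>0$ such that $A_t\succeq\frac\lambda2I$ for $|t|\le t_0$. For such $t$ and for $\theta\in[0,1]$, the matrices

$$R=\Big(A_t+\tfrac1N\textstyle\sum_j\xi_j\xi_j^T\Big)^{-1},\qquad \bar R(\theta)=(A_t+\theta M)^{-1}$$

have norm at most $2/\lambda$. Let $\theta(t)\in(0,1]$ solve

$$F(\theta,t):=\theta+\frac1N\sum_i\frac{\theta s_i}{(\theta+t)s_i+\lambda}=1,$$

where the $s_i$ are the eigenvalues of $\Sigma$. The solution exists and is unique because $F(0,t)=0$ and $\partial_\theta F\ge1$.

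**Step 2: Leave one out.** We show that $v^TRw\approx v^T\bar R(\theta(t))w$ for deterministic vectors $v,w$ of bounded norm.

Let $R_j$ be $R$ with sample $j$ omitted, and let $\theta_j=(1+\xi_j^TR_j\xi_j/N)^{-1}\le1$. The Sherman–Morrison formula gives

$$R\xi_j=\theta_jR_j\xi_j,\qquad R_j-R=\tfrac{\theta_j}{N}R_j\xi_j\xi_j^TR_j .$$

By inequality 1, applied conditionally on $R_j$, we have $\|v^T(R_j-R)w\|_{L^4}=O(1/N)$. Inequality 2, applied to the Doob martingale of $v^TRw$, then gives $v^TRw\approx v^T\mathbb E[R]w$. Both bounds pass to $\frac1N\operatorname{Tr}((\Sigma\oplus0)R)$, which is $1/N$ times a sum of $P$ such forms. Using inequality 1 again,

$$\tfrac1N\xi_j^TR_j\xi_j\approx\tfrac1N\operatorname{Tr}(M_jR_j)\approx m:=\tfrac1N\operatorname{Tr}\big((\Sigma\oplus0)\,\mathbb ER\big).$$

Hence $\theta_j\approx\vartheta:=1/(1+m)$, uniformly in $j$. The resolvent identity reads

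$$\bar R(\vartheta)-R=\frac1N\sum_j\Big[(\theta_j-\vartheta)R_j\xi_j\xi_j^T+\vartheta R_j(\xi_j\xi_j^T-M_j)+\vartheta(R_j-R)M_j\Big]\bar R(\vartheta).$$

Tested against $v$ and $w$, the three terms have expectations $O(N^{-1/2})$, $0$, and $O(1/N)$, by Hölder's inequality and independence. So $\|\mathbb ER-\bar R(\vartheta)\|_{\mathrm{op}}=O(N^{-1/2})$.

By block inversion, the upper-left block of $\bar R(\vartheta)$ differs from $((\vartheta+t)\Sigma+\lambda I)^{-1}$ by a matrix of bounded norm and rank at most one. Thus $F(\vartheta,t)\approx\vartheta(1+m)=1$, and $\partial_\theta F\ge1$ gives $\vartheta\approx\theta(t)$. Since $\bar R$ is Lipschitz in $\theta$, the claim follows.

**Step 3: Differentiate.** Let $\Phi(t)$ and $\bar\Phi(t)$ be the reciprocals of the last diagonal entries of $R$ and $\bar R(\theta(t))$. By the Schur complement formula,

$$
\begin{aligned}
\Phi(t)&=1+\min_\beta\Big[\tfrac1N\textstyle\sum_j(y_j-x_j^T\beta)^2+\lambda\|\beta\|_2^2+tL_1(\beta)\Big],\\
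\bar\Phi(t)&=1+\min_\beta\Big[\theta(t)L_{\mathrm{mix}}(\beta)+\lambda\|\beta\|_2^2+tL_1(\beta)\Big],
\end{aligned}
$$

where

$$L_{\mathrm{mix}}(\beta)=(1-a)L_1(\beta)+aL_2(\beta)=\|\beta-\bar\beta\|_\Sigma^2+a(1-a)\|\Delta\|_\Sigma^2 .$$

The diagonal entries of $\bar R$ are bounded below, since $A_t+\theta M$ has bounded norm. Step 2 and the Borel–Cantelli lemma therefore give $\Phi(t)-\bar\Phi(t)\to0$ almost surely, for each fixed $t$. Moreover, $\bar\Phi''$ is bounded uniformly in $N$, because $F$ and $\bar R$ have bounded first and second derivatives and $\partial_\theta F\ge1$.

Using $\hat\beta$ as a candidate in the minimum that defines $\Phi(\pm t)$ gives, for $0<t\le t_0$,

$$\frac{\Phi(t)-\Phi(0)}t\le L_1(\hat\beta)\le\frac{\Phi(0)-\Phi(-t)}t .$$

Let $N\to\infty$, and then let $t\to0$ along a sequence. This shows that $L_1(\hat\beta)-\bar\Phi'(0)\to0$ almost surely.

It remains to compute $\bar\Phi'(0)$. By (1), $\theta(0)=\lambda/\kappa$, so the minimizer in $\bar\Phi(0)$ is $\Sigma\Sigma_\kappa^{-1}\bar\beta=\bar\beta-u$. At $(\theta(0),0)$ we have $\partial_tF=-q/\theta$ and $\partial_\theta F=Q/\theta$, so $\theta'(0)=q/Q$. The envelope theorem gives

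$$\bar\Phi'(0)=\|a\Delta+u\|_\Sigma^2+\frac qQ\Big(\|u\|_\Sigma^2+a(1-a)\|\Delta\|_\Sigma^2\Big).$$

Since $1+q/Q=1/Q$, this equals $L_1^{\mathrm{det}}$ by (8). ∎
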